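# On the Worst-Case Size of Branch and Cut Trees for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch and cut for the symmetric traveling salesman problem on $n$ nodes, with branching on single edges and the optimal length known in advance. The cutting planes are the subtour constraints and the clique-tree inequalities whose handles have at most $s$ nodes each, where $0\le s\le n/2$. We show that in the worst case the smallest tree has $n^{n/2-s+o(n)}$ leaves. The lower bound uses $\{0,1,2\}$-valued distances, and the upper bound holds for all real distances. With subtour constraints alone, the worst case is thus $(n!)^{1/2+o(1)}$. If unrestricted integer rounding is allowed, $2^nn^{O(1)}$ steps suffice for $\{0,1,2\}$-valued distances.

*Key words and phrases.* Traveling salesman problem, branch and cut, clique-tree inequalities, expanders.

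## Results

Chvátal, Cook, and Hartmann [4] showed that cutting-plane proofs for the traveling salesman problem can require exponential length. Cook and Hartmann [5] carried this over to the branch and cut method of Padberg and Rinaldi [13]. On $n$ nodes their bounds are $\Omega(2^{n/16}/n^2)$ with subtour constraints and $\Omega(2^{n/72}/n^2)$ with clique-tree inequalities, integer rounding being allowed in both. Dey, Dubey, and Molinaro [6] obtained $2^{n/16-2}$ for branching on arbitrary disjunctions. For random Euclidean instances, Frieze and Pegden [7] and Pegden and Sevekari [14] obtained $\exp(n/\log^{O(1)}n)$, with subtour constraints and with combs of bounded size, respectively.

None of these bounds exceeds $2^n$, whereas enumerating the tours takes $n^{n+o(n)}$ steps. Here we determine the leading term of the exponent for edge branching without integer rounding, as a function of the size of the handles allowed.

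Let $K_n=(V,E)$. The subtour polytope is defined by

$$x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V),\tag{1}$$
$$x(\delta(v))=2\quad(v\in V),\tag{2}$$
$$x_e\ge0\quad(e\in E).\tag{3}$$

A *clique tree* [8] consists of disjoint handles $H_1,\dots,H_h$ and disjoint teeth $T_1,\dots,T_t$ whose intersection graph is a tree. Each tooth has a node in no handle, and each handle meets an odd number, at least three, of the teeth. Given (2), its inequality is

$$\sum_i x(\delta(H_i))+\sum_j x(\delta(T_j))\ge 2h+3t-1.\tag{4}$$

A *comb* has one handle, and a *blossom* is a comb with two-node teeth. We regard (1) as the case $h=0$, $t=1$. Let $P_s$ be defined by (1)–(3) and all inequalities (4) in which every handle has at most $s$ nodes. The number of handles and the sizes of the teeth are unrestricted.

Let $d$ be a vector of distances and $l$ the length of an optimal tour. A branching fixes a *free* edge, one not yet fixed, to 1 on the up-branch and to 0 on the down-branch. A subproblem is *closed* if no $x\in P_s$ obeying its fixings has $d^{\mathrm T}x<l$. Let $\beta_s(d)$ be the least number of leaves in a tree whose leaves are all closed. Throughout, $n$ is large and logarithms are natural unless marked.

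If an edge set $F$ forms disjoint paths, we call the components of $(V,F)$, including isolated nodes, *segments*. A node $v$ has $2-\deg_F(v)$ *ports*, so each segment has two. We write $\sigma(B)$ for the second largest singular value of a matrix $B$, and $J$ for the doubly stochastic matrix with equal entries.

For the lower bound, divide $V$ into sets $V_1,V_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$, and choose three disjoint edges between them, called *links*. The links have length 0, the other edges between $V_1$ and $V_2$ have length 2, and all remaining edges have length 1. A tour crosses between the sides an even number of times, so $l=n-2$.

Two cliques joined by three paths were used by Cheung [3] against lift-and-project methods. The biased descent below follows the treatment of the pigeonhole principle by Beyersdorff, Galesi, and Lauria [1].

**Theorem 1.** *For these $\{0,1,2\}$-valued distances, all large $n$, and every integer $0\le s\le n/2$,*
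$$\beta_s(d)\ge n^{n/2-s}(\log n)^{-3n}.$$

**Proof.** Put $k=n/2-s-n/\log n$, $D=\lceil n/\log^2n\rceil$, and $q=(\log n)^4/n$. The bound is trivial unless $k>0$.

*A random descent.* We walk down a tree with closed leaves, maintaining a set $F$ of edges, initially the links. An edge inside $V_1$ or $V_2$ is *eligible* if it has not been *refused* and it joins ends of two different segments, at most one of which contains a link.

At a branching on $e$, go up if $e\in F$, and go down if $e\notin F$ is not eligible. If $e$ is eligible, then with probability $q$ add it to $F$ and go up, and otherwise refuse it and go down. Whenever a node acquires $D$ refused edges, add eligible edges at that node to $F$, by a fixed rule, until its degree is two. Stop at a leaf, or when at least $k$ edges have been added.

A step adds at most four edges, so each $V_i$ always contains at least $s+n/\log n-8$ whole segments. The required eligible edges therefore exist, and no node has more than $D$ refused edges. An ineligible edge stays ineligible, so edges fixed to 0 never enter $F$.

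We show below that a subproblem reached with fewer than $k$ added edges is not closed. Granting this, consider a descent with $i$ random additions and $j$ refusals. At most $2j/D$ nodes acquire $D$ refusals, so $i+4j/D\ge k$. Since $(1-q)^{D/4}\le q$, the descent has probability $q^i(1-q)^j\le q^k$. Distinct descents stop at incomparable subproblems. Hence there are at least $q^{-k}\ge n^{n/2-s}(\log n)^{-3n}$ leaves.

*A fractional point.* Suppose that fewer than $k$ edges have been added. Let $N_i\ge n/\log n$ be the number of ports in $V_i$. Let $B$ be the matrix on these ports with entry $1/N_i$ where the corresponding edge is eligible, and 0 elsewhere. Then $J-B$ is nonnegative with row and column sums at most $(2D+3)/N_i=o(1)$, so $\sigma(B)=o(1)$.

Applying Lemma 1 below and symmetrizing gives weights $\omega\le(1+o(1))/N_i$ on the eligible pairs of ports, with total 1 at each port. Let $x$ be the incidence vector of $F$ plus these weights. It obeys (2), (3), and the fixings, and $d^{\mathrm T}x=n-3$. We must show that $x\in P_s$.

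A set of $a\le N_i/2$ ports of $V_i$ sends weight at least $a-(1+o(1))a^2/N_i$ to the others. This gives the following for each integer $j\le10$.

(5) *If the $\omega$-weight leaving a set $S$ within $V_i$ is at most $j$, then $S$ holds at most $j$, or all but at most $j$, of the ports of $V_i$. If $|S|\le s$, the first alternative holds.*

Form a multigraph $\Theta$ from $(V,F)$ by adding nodes $o_1,o_2$ and an edge to $o_i$ for each port in $V_i$. It consists of three paths from $o_1$ to $o_2$ and of circuits through $o_1$ or $o_2$, so it is 2-edge-connected. To *split off* two ports of $V_i$, replace their edges to $o_i$ by one edge between their nodes. This increases no cut. If the pair has positive weight, the resulting graph has the same form and is again 2-edge-connected.

Regard $S\subseteq V$ as a set in $\Theta$ by adding $o_i$ when $S$ holds more than half the ports of $V_i$. Let $\Theta(S)$ be the size of its cut. A *shortcut* of $S$ is a pair of ports of positive weight, both separated from their $o_i$ by this cut. Then
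$$x(\delta(S))=\Theta(S)-2\,\omega(\text{shortcuts of }S).\tag{6}$$
Splitting off a shortcut lowers $\Theta(S)$ by 2, so a set with a shortcut has $\Theta(S)\ge4$. If $x(\delta(S))<4$, the last term of (6) is $o(1)$ by (5). These facts imply (1).

*The clique-tree inequalities.* We prove (4) by induction on $h$. Choose a handle $H$ with teeth $T_0,T_1,\dots,T_{2r}$ such that $T_1,\dots,T_{2r}$ meet no other handle. Put $H'=H\setminus T_0$ and
$$f(S)=x(\delta(S))+\sum_{j=1}^{2r}\bigl(x(\delta(T_j))-3\bigr).$$
Deleting $H,T_1,\dots,T_{2r}$ leaves a smaller clique tree, so (4) follows if $f(H)\ge2$. In that smaller clique tree we may also replace $T_0$ by $T_0\setminus H$. Since
$$x(\delta(H))+x(\delta(T_0))\ge x(\delta(H'))+x(\delta(T_0\setminus H)),$$
(4) also follows if $f(H')\ge2$. Suppose then that $f(H),f(H')<2$.

Let $U$ be the set of edges from $H'$ to $V\setminus H$ that lie in none of $T_1,\dots,T_{2r}$. Comparing coefficients gives
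$$\begin{aligned}f(H)+f(H')={}&x(\delta(H\cap T_0))+2x(U)\\&+\sum_{j=1}^{2r}\bigl[x(\delta(T_j\cap H))+x(\delta(T_j\setminus H))+x(\delta(T_j))-6\bigr].\end{aligned}\tag{7}$$
This identity holds in any weighted graph, and its right side is at least 2 when all cuts are at least 2.

By (7), we have $x(U)<1$, $\sum_{j\ge1}(x(\delta(T_j))-2)<2$, and $x(\delta(T_j\cap H))<4$ for all $j\ge0$. By (5), each $T_j\cap H$ holds at most four ports of $V_i$. The sets $T_j\setminus H$ are disjoint, so the $\omega$-weight leaving $H$ within $V_i$ is at most $4+1+4(1+o(1))<10$. Hence $H$ holds at most ten ports of each $V_i$, and contains neither $o_i$ in $\Theta$. Also, a tooth $T_j$ with $j\ge1$ that has a shortcut satisfies $x(\delta(T_j))\ge4-o(1)$, so there is at most one such tooth.

Let $g$ be the expression $f$ evaluated in $\Theta$. By (6), $f$ and $g$ differ by $o(1)$ at $H$ and $H'$, so the integers $g(H),g(H')$ are at most 2. If $H'$ or one of $T_1,\dots,T_{2r}$ had a shortcut, splitting it off would lower both integers by at least 2, contrary to (7). Thus $f(H')=g(H')$. Since (7) gives $0<f(H')<2$, we have $g(H')=1$.

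All nodes of $H$ have degree two in $\Theta$, so $\Theta(H)$ and $\Theta(H')$ are even. Hence $g(H)$ is odd, and some $\Theta(T_j)$ with $j\ge1$ is odd. Now (7) in $\Theta$ gives $g(H)+g(H')\ge3$, so $g(H)\ge3$, a contradiction. □

A single comb, with handle $V_1$ and the links as teeth, solves this example at the root. Nevertheless, for a given handle size, no distances are substantially worse.

**Theorem 2.** *For all real distances $d$ on $K_n$ and every integer $0\le s\le n/2$,*
$$\beta_s(d)\le n^{n/2-s}(\log n)^{O(n)}.$$
*The tree needs only (1)–(3) and blossom inequalities whose handles have at most $s$ nodes.*

In particular, when all combs are available, the bounds of [5] cannot be raised to $n^{\Omega(n)}$. The theorem asserts that a small tree exists; we make no claim about the branching rules used in practice. The two theorems leave a factor $(\log n)^{O(n)}$ undetermined, and Theorem 1 says nothing when $s=\lfloor n/2\rfloor$.

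We shall branch until the free edges carry a thinly spread, expanding solution, and then show that only parity prevents rounding it to a tour. Bradač and Janzer [2] and Müyesser [12] prove hamiltonicity for regular graphs with comparable expansion. We need a weighted version that respects fixed paths and controls the probability of each edge. We borrow routing by conditioned random walks from [2], sampling by matrix inequalities from [12] and the work cited there, and the use of switching gadgets from [10].

Put $\varepsilon=(\log n)^{-c}$, where the absolute constant $c$ is chosen last. A quantity is *moderate* if it lies between $(\log n)^{-a}$ and $(\log n)^a$ for a constant $a$ independent of $c$. A probability is *negligible* if it is at most $e^{-\tau/\varepsilon}$ with $\tau$ moderate. Only boundedly many exponents $a$ occur. Thus, for large $c$, a negligible probability stays negligible when multiplied by $n^L$ with $L$ moderate.

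An *expander* is a doubly stochastic matrix of order at most $2n$, with entries at most a moderate multiple of $\varepsilon$, and with $\sigma\le1-\gamma$ for a moderate $\gamma\le1/2$. We write $A[S,T]$ for a submatrix and $A(S,T)$ for the sum of its entries. Passing to a submatrix does not increase $\sigma$.

We use two standard inequalities. Cheeger's inequality says that a weighted graph of conductance $\phi$ has second normalized eigenvalue at most $1-\phi^2/2$. The matrix Chernoff bound [16] concerns a sum of independent positive semidefinite matrices of order $m$ and norm at most $R$. If its expectation has norm at most $\mu$, then for $0<\xi\le1$ its norm exceeds $(1+\xi)\mu$ with probability at most $me^{-\xi^2\mu/(3R)}$.

**Lemma 1.** *Let $B$ be a nonnegative square matrix with $\sigma(B)\le1-\gamma$, whose row and column sums are within $\eta\le\gamma/10$ of 1. There is a doubly stochastic $B'$ with $|B'-B|\le(3\eta/\gamma)B$ entrywise and $\sigma(B')\le1-\gamma^2/50$. In particular, $B'\le2B$.*

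**Proof.** View $B$ as a weighted bipartite graph. The second smallest eigenvalue of its Laplacian is at least $\gamma-\eta$. So a set $U$ of at most half the nodes has a cut of weight at least $0.45\gamma|U|$. Correcting the sums is a flow problem with balanced demands of size at most $\eta$. By the max-flow min-cut theorem, it is solvable with capacities $(3\eta/\gamma)B$ in each direction. The result has conductance at least $0.3\gamma$, and Cheeger's inequality applies. □

**Lemma 2.** *Let $A$ be an expander with parameter $\gamma$, and let $\alpha,\eta\le1/2$ be moderate. Divide its rows and columns into groups, each with at most two rows and two columns. Choose rows $S$ and columns $T$ at random, independently in different groups, each row and column with probability in $[(1-\eta)\alpha,\alpha]$. Except with negligible probability, $\alpha^{-1}A[S,T]$ has $\sigma\le1-\gamma/2$ and row and column sums within $2\eta$ of 1.*

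**Proof.** The scalar Chernoff bound handles the sums. Let $Q=A-J$. Then $\|Q\|\le1-\gamma$, and each row and column of $Q$ has squared norm at most the largest entry of $A$. Color the groups independently and uniformly with $r=\lceil16/(\gamma^2\alpha)\rceil$ colors. Let $S_i,T_i$ be the chosen rows and columns of color $i$.

Apply the matrix Chernoff bound to the outer products of the rows, summed by groups. Except with negligible probability,
$$\|Q[S_i,\cdot]\|^2\le(1+\gamma/8)(1-\gamma)^2\alpha/r\le\alpha/r.$$
Condition on the groups of color $i$ and their choices. For $j\ne i$, each column lies in $T_j$ with probability at most $\alpha/(r-1)$. The same bound, applied to columns, gives
$$\|Q[S_i,T_j]\|\le(1+\gamma/8)(1-\gamma)\alpha/(r-1).$$
Blocks with a given value of $j-i$ modulo $r$ have disjoint rows and columns. Hence
$$\|Q[S,T]\|\le(1+\gamma/8)(1-\gamma)\alpha+\sqrt{\alpha/r}\le(1-\gamma/2)\alpha.$$
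Finally, $A[S,T]-Q[S,T]$ has rank one. □

**Lemma 3.** *For an expander $P$ of order $m$, there is a random directed hamiltonian circuit on $\{1,\dots,m\}$ that contains each arc $uv$ with probability at most $40P_{uv}$.*

**Proof.** Let $t=4\lceil\gamma^{-1}\log 4n\rceil$. Any product of at least $t/4$ factors $P$ or $P^{\mathrm T}$ has entries between $1/(2m)$ and $3/(2m)$. Call a set $Z$ *$\zeta$-sparse* if $P(v,Z),P(Z,v)\le\zeta$ for all $v$.

*Routing.* Let $Z$ be $\zeta$-sparse, with $\zeta\le1/(1000t^2)$ moderate. Suppose that pairs $(a_i,b_i)$ in $Z$ are given, with the $a_i$ distinct and the $b_i$ distinct. We join each pair by a walk. Either all the walks are directed, with prescribed lengths $t$ or $t+1$, or all alternate forward and backward arcs and have length $2t$. Choose them in turn, with probability proportional to the product of the entries of their arcs. Condition each walk on having distinct interior nodes outside $Z'$, the union of $Z$ and the earlier walks.

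Before this conditioning, ignore any $t/4$ consecutive steps. The law of the rest is at most 3 times that of two independent random walks, one from $a_i$ and one run backward from $b_i$. Thus two given interior positions coincide with probability at most $3\max P_{uv}$. While $Z'$ is $25t\zeta$-sparse, each interior node lies in $Z'$ with probability at most $75t\zeta$. The condition then has probability at least $1/2$, and imposing it replaces the factor 3 by 6.

At any positive time, the distributions of the random walks from the $a_i$ sum to at most $\zeta$ at each node. This holds at time 1 by sparseness, and persists by double stochasticity. The same is true for the $b_i$. Hence the increments of $P(v,Z')$, and of $P(Z',v)$, have conditional expectations totaling at most $12t\zeta$. Each increment is at most $2t\max P_{uv}$.

By the Chernoff bound for adapted sums, $Z'$ stays $25t\zeta$-sparse except with negligible probability, in which case we abort. Counting first, last, and other steps separately, an arc $uv$ is used with probability at most $(12+12t\zeta)P_{uv}\le13P_{uv}$.

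*Switches.* Let $\rho=\gamma/(10^7t^3)$ and $k=\lceil\rho m\rceil$. Choose uniformly at random disjoint sets of $k$ sources, $k$ sinks, and $k-1$ anchors. Their union is $4\rho$-sparse except with negligible probability. Route an alternating walk from each anchor to itself. It has arcs $u_jw_j$ and $u_jw_{j+1}$, with $j$ taken modulo $t$.

In a second round of routing, join $w_j$ to $u_{j+1}$ by a directed path for $1\le j\le t-2$. With the arcs $u_jw_j$, these paths form a first strand from $u_0$ to $w_0$ and a second from $u_1$ to $w_{t-1}$. Since $t$ is even, using the arcs $u_jw_{j+1}$ instead gives strands from $u_0$ to $w_{t-1}$ and from $u_1$ to $w_0$, on the same nodes. We call this structure a *switch*.

In the same round, add the connections needed to form $k$ disjoint paths. Path $i$ runs from source $i$, through the second strand of switch $i-1$ and the first strand of switch $i$ when these exist, to sink $i$. Prescribe the lengths $t$ or $t+1$ so that the number of unused nodes is a multiple $Lk$ of $k$. The set $Z$ of used nodes is $\eta$-sparse, where $\eta=2500t^2\rho\le\gamma/1000$. Consequently $|Z|\le\eta m$ and $(1-\eta)/L\le k/m\le1/L$.

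*The remaining nodes.* Give all $m$ nodes independent uniform labels in $\{1,\dots,L\}$, and let $Y_i$ be the unused nodes with label $i$. Let $Y_0$ be the sinks and $Y_{L+1}$ the sources. Each of these two sets is distributed as an independent sample of density $k/m$, conditioned on an event of probability at least $1/(m+1)$.

Thus Lemma 2, with $\alpha=1/L$, applies to consecutive members of the sequence formed by the sinks, the label classes, and the sources. By the Chernoff bound, removing $Z$ from a label class removes weight at most $2\eta/L$ from any row or column. So, except with negligible probability, each $L\cdot P[Y_i,Y_{i+1}]$ has $\sigma\le1-\gamma/2$ and sums within $4\eta$ of 1.

Now condition on $|Y_1|=\dots=|Y_L|=k$. This event has the same probability, at least $(m+1)^{-L}$, for every successful routing, so failure remains negligible. Lemma 1 and Birkhoff's theorem give random perfect matchings from $Y_i$ to $Y_{i+1}$ that use $uv$ with probability at most $2LP_{uv}$. A given arc runs between consecutive sets with probability at most $2/L$.

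These matchings and the $k$ paths cover all nodes by disjoint circuits, each containing one of the paths. Examine the switches in turn, and change a switch whenever its strands lie on different circuits. Each change merges two circuits, and at the end only one remains. The arc $uv$ is used with probability at most $(13+13+4)P_{uv}$. Conditioning on success proves the lemma. □

**Lemma 4.** *Let $N$ be a perfect matching on a set $\Omega$. Let $A$ be an expander whose row set $X$ and column set $Y$ either both equal $\Omega$ or partition $\Omega$. There is a random perfect matching $M$ such that $M\cup N$ is one circuit and*
$$\Pr[pp'\in M]\le160(A_{pp'}+A_{p'p}),$$
*where missing entries are read as 0.*

**Proof.** We direct each edge of $N$ from an *entry* to an *exit*, and match exits to entries. If $X=Y$, direct the edges independently at random. By Lemmas 2 and 1, for some outcome there is an expander bounded by $4A[\text{exits},\text{entries}]$. Identify the two ends of each edge of $N$ and apply Lemma 3. If $X\ne Y$ and every edge of $N$ joins $X$ to $Y$, take $X$ as the exits and use $A$ itself.

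Otherwise, direct $N$ at random and form two blocks: the exits in $X$ with the entries in $Y$, and the exits in $Y$ with the entries in $X$. Both are square, since $N$ has equally many edges inside $X$ and inside $Y$. For some outcome they carry expanders bounded by the corresponding submatrices of $4A$ and $4A^{\mathrm T}$.

The digraph with the blocks as nodes and the edges of $N$ as arcs is balanced. It is connected, because $N$ has an edge inside $X$. An Euler tour therefore gives a provisional matching in each block that forms one directed circuit with $N$. Replace the two provisional matchings in turn by Lemma 3, identifying each entry of the block with the next exit of that block along the current circuit. □

**Proof of Theorem 2.** There are finitely many subproblems. So we can choose $l'<l$ such that, whenever the minimum of $d^{\mathrm T}x$ subject to (1)–(3) and some fixings is below $l$, it is at most $l'$. For a subproblem, let $K$ be the polytope given by (1)–(3), its fixings, and $d^{\mathrm T}x\le l'$. We stop whenever $K$ is empty. Otherwise the edges fixed to 1 form paths, which define segments and ports. A *hub* is a nontrivial component of the graph of free edges.

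*The branching rules.* Let $\tilde G$ be the graph on $V\times\{+,-\}$ with edges $u^+v^-$ and $u^-v^+$ for each free edge $uv$. A nonempty set $U$ is *small* if it lies in a component of $\tilde G$ and has at most half of that component's nodes. Let $\partial U$ be the set of free edges with a copy leaving $U$. For a partition $\mathcal Q$ of the nodes of $\tilde G$, put $\partial\mathcal Q=\bigcup_{Q\in\mathcal Q}\partial Q$ and
$$\Psi(x,\mathcal Q)=-\sum_{e\in E}x_e\log x_e+\sum_{Q\in\mathcal Q}|Q|\log_2|Q|+\lambda x(\partial\mathcal Q),\qquad\lambda=\log^2n.$$
(Entropy plays a similar role in the cut-matching game [11].)

Let $\Phi=\max_{x\in K}\min_{\mathcal Q}\Psi(x,\mathcal Q)$. Then $0\le\Phi=O(n\log n)$, and branching never increases $\Phi$. Since $\Psi$ is concave in $x$, there is a saddle point $(x,\mu)$, where $\mu$ is a distribution on partitions.

We also mark certain nodes, initially none, and call a segment marked if it contains a marked node. Repeatedly apply the first applicable rule below, making all choices in a fixed way.

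(a) If $U$ is small and at most $|U|/\lambda$ nodes meet all edges of $\partial U$, branch successively on all these edges.

(b) If a free edge lies in $\partial\mathcal Q$ with $\mu$-probability at least $1/2$, branch on it.

(c) If a free edge has $x_e>\varepsilon$, branch on it.

(d) If a free edge joins ends of two different marked segments, branch on it.

(e) Let $\Gamma$ be the multigraph on the hubs with one edge for each segment, joining the hubs of its ends. Let $\Gamma_0$ be its spanning subgraph of unmarked segments. If a component of $\Gamma_0$ has a cut of at most five edges, mark a node on each of these segments.

When (a) and (b) do not apply, we claim that
$$x(\partial U)\ge|U|/(4\lambda^2)\quad\text{for every small }U.\tag{8}$$
Each $\mathcal Q$ in the support of $\mu$ minimizes $\Psi(x,\cdot)$. Split each part $Q$ into $Q\cap U$ and $Q\setminus U$, and call the nodes of the smaller piece *strays*, breaking ties arbitrarily. The second sum in $\Psi$ falls by at least the number of strays, so there are at most $\lambda x(\partial U)$ of them. Hence at most $4\lambda x(\partial U)$ nodes are strays with probability at least $1/4$.

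An edge leaving $U$ lies inside a part with probability more than $1/2$, and then one of its ends is a stray. The nodes just counted therefore meet every such edge, and (8) follows because (a) does not apply. If (c) does not apply either, then every node of a hub has a port, and every hub has at least $1/\varepsilon$ nodes.

*The size of the tree.* Consider a path from the root along which $K\ne\emptyset$. An application of (a) involves at most $2|U|/\lambda$ up-branches, and at least halves the component of each node of $U$. So the sizes $|U|$ total $O(n\log n)$. An up-branch in (b) lowers $\Phi$ by at least $\lambda/2$, as the same $\mu$ shows, because the edge is no longer free.

The graph consisting of the free edges and the edges of unmarked segments only loses edges. Each application of (e) separates two hubs in this graph. It thus lowers the sum of $\max(0,\varepsilon|S|-1)$ over the components $S$ by at least 1. This sum never increases, so at most $5\varepsilon n$ nodes are marked. Each up-branch in (d) merges two marked segments. Altogether, (a), (b), and (d) give $O(n/\log n)$ up-branches among at most $n^2$ branchings.

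The function $\mathbb E_\mu\Psi(\cdot,\mathcal Q)$ is 1-strongly concave on $K\subseteq[0,1]^E$ and is maximized at $x$. A down-branch in (c) therefore lowers $\Phi$ by at least $\varepsilon^2/2$. So (c) gives $O(\varepsilon^{-2}n\log n)$ branchings, at most $n$ of which go up.

A leaf is determined by its sequence of outcomes for (c) and its sequence of outcomes for the other rules. The number of leaves is thus at most
$$(\varepsilon^{-2}\log n)^{O(n)}\,n^{O(n/\log n)}=(\log n)^{O(n)}.$$

*Parity is the only obstruction.* Consider a leaf with $K\ne\emptyset$. We claim that some hub has an odd number of ports. Suppose not. Put $C=1000$, $\gamma=(8C\lambda^2)^{-2}/2$, and $\kappa=\gamma/20$. Let $z$ minimize $d^{\mathrm T}z$ subject to (2), the fixings, and
$$x_e/C\le z_e\le5x_e/\kappa\quad(e\text{ free}).$$
We shall construct a random tour obeying the fixings whose mean $y$ satisfies
$$\kappa z_e/5\le y_e\le Cz_e\quad(e\text{ free}).\tag{9}$$

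This gives a contradiction. By duality there are reduced costs $\bar d_{uv}=d_{uv}-\pi_u-\pi_v$ such that $z_e$ is at its lower bound when $\bar d_e>0$ and at its upper bound when $\bar d_e<0$. Then (9) gives $\bar d_ey_e\le\bar d_ex_e$ for every edge. By (2), $d^{\mathrm T}y\le d^{\mathrm T}x<l$, which is impossible.

Let $b_v$ be the number of ports at $v$. For ports $p,p'$ at the two ends of a free edge $uv$, put $W_{pp'}=z_{uv}/(b_ub_v)$, and let all other entries be 0. Then $W$ is symmetric and doubly stochastic. It vanishes on the two ports of any one segment, since $x$ satisfies (1) and is not a tour.

For a nonbipartite hub, let $A$ be the restriction of $W$ to its ports. For a bipartite hub, take the ports on one side as rows and those on the other as columns. In both cases $A$ has the same nonzero singular values as the matrix $(z_{uv}/\sqrt{b_ub_v})$ of a component of $\tilde G$. By (8), that component has conductance at least $1/(8C\lambda^2)$. Hence $A$ is an expander with parameter $\gamma$.

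Since (e) does not apply, the components of $\Gamma_0$ are 6-edge-connected or single nodes. By the Nash-Williams–Tutte theorem, each has three edge-disjoint spanning trees. Choose one of the three resulting forests at random. Independently select each pair of ports $pp'$ with probability $\kappa W_{pp'}$. *Retain* a selected pair if neither of its segments is in the forest or is touched by another selected pair.

If the selected ports have weight more than $2\kappa$ in some row of $W$, retain nothing. This event is negligible, even given that a particular pair is selected. One of the three forests avoids any two given segments, so $pp'$ is retained with probability at least
$$\tfrac13\kappa W_{pp'}(1-4\kappa-o(1))\ge\kappa W_{pp'}/5.$$

Join the segments along the retained pairs. The chosen forest is untouched. Since (d) does not apply, a marked segment is at most prolonged by one unmarked segment, so it still joins the same components of $\Gamma_0$. The multigraph $\Gamma$ was connected by (1), and therefore remains connected. Its degrees remain even. An Euler tour now gives a provisional pairing of the remaining ports of each hub that joins all segments into one circuit.

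Delete the ports of the retained pairs from each $A$. The matrix stays square, and Lemma 1 turns it into an expander bounded by $2A$. Replace the provisional pairings one hub at a time by Lemma 4, with $N$ the matching induced by the rest of the current circuit. The result is a tour. It uses $pp'$ with probability at most $(640+\kappa)W_{pp'}$, and it contains every retained pair. This proves (9), and hence the claim.

*Closing the leaves.* The total number of ports is even, so at least two hubs have an odd number. For such a hub, let $H$ consist of its nodes that have a port, together with the middle nodes of three-node segments having both ends in the hub. These sets are disjoint for different hubs, so we may choose a hub with $|H|\le n/2$. Keep its node set fixed from now on, and update $H$ as edges are fixed.

By parity, some segment has exactly one end $v$ in the hub. Branch on the free edges at $v$ until one is fixed to 1, creating at most $n$ subproblems. In each one with $K\ne\emptyset$, the number of ports in the hub is still odd, and $H$ has lost $v$ and gained nothing. After at most $n/2-s$ such rounds, $|H|\le s$.

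Every $x\in K$ now vanishes on the free edges leaving $H$. The edges fixed to 1 that leave $H$ are pairwise disjoint, and their number $t$ is odd. If $t=1$, then (1) is violated. Otherwise these edges are the teeth of a blossom with handle $H$, for which the left side of (4) is $3t<3t+1$. Thus all leaves are closed. □

It remains to explain why Theorem 1 excludes the integer rounding permitted in [5]. Rounding can imitate the dynamic program of Bellman and of Held and Karp [9]. In that model, for $\{0,1,2\}$-valued distances, only the constant in the exponent can be improved.

**Theorem 3.** *For $\{0,1,2\}$-valued distances, $d^{\mathrm T}x\ge l$ has a cutting-plane proof from (1)–(3) with $2^nn^{O(1)}$ roundings.*

**Proof.** A rounding cut for a face of a rational polytope extends to a rounding cut for the polytope with the same effect on that face [15, §23.1]. This gives the following step. Let $G$ be a face, $a\ge0$ an integral vector, $k\ge0$ an integer, and $I$ an edge set with $x(I)>0$ on $G$. If $a^{\mathrm T}x\ge k$ holds on $G\cap\{x_e=1\}$ for every $e\in I$, then $k(|I|+1)$ roundings make it hold on $G$.

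Indeed, suppose that $a^{\mathrm T}x\ge i$ holds on $G$ for an integer $i<k$. On the face where equality holds, $x_e<1$ for all $e\in I$. Rounding these to $x_e\le0$ empties that face, and one more rounding gives $a^{\mathrm T}x\ge i+1$.

For $S\subsetneq V$ and distinct $u,v\in S$, let $G(S,u,v)$ be the face on which $x(E(R))=|R|-1$ for $R=S$, $S-u$, and $S-v$. Here $E(R)$ is the set of edges inside $R$. By induction on $|S|$, we derive on this face that $\sum_{e\in E(S)}d_ex_e$ is at least the length of a shortest $u$–$v$ path with node set $S$.

The case $|S|=2$ is immediate. For $|S|\ge3$, the constraints (1)–(3) give $x_{uv}=0$ and $x(I)=1$, where $I=\{wv:w\in S-u-v\}$. If $x_{wv}=1$, then $x\in G(S-v,u,w)$, so the step applies with $k\le2n$.

Finally, fix a node $w$. If $x_{wu}=x_{wv}=1$, then $x\in G(V-w,u,v)$, and so $d^{\mathrm T}x\ge l$. Apply the step to each face $x_{wu}=1$, using the other edges at $w$, and then to the whole polytope. There are $O(n^22^n)$ steps, each with $O(n^2)$ roundings. □
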